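# The Exact Range of Hardness for Reconstructing Multivariate Polynomials over Finite Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given $m$ labelled points over a fixed finite field $\mathbb{F}[q]$, and a linear polynomial fits all but an $\varepsilon$ fraction of them. How well can they be fitted by a polynomial of constant degree $d$? Over $\mathbb{F}[2]$, Gopalan, Khot and Saket proved that agreement $1-2^{-d}+\delta$ is NP-hard to achieve for all constants $\varepsilon,\delta>0$. Khot improved the agreement to $\frac12+\delta$.

We determine how small $\varepsilon$ and $\delta$ can be. For $\varepsilon=m^{-a}$ and $\delta=m^{-b}$, the gap problem with agreement $\frac1q+\delta$ is NP-hard under randomized reductions if $da+2b<1$. It lies in $\mathrm{AM}\cap\mathrm{coAM}$ if $da+2b>1$. Hardness holds under deterministic reductions for every $a<1/d$ and some $b>0$. For every $a>1/d$, we give a randomized polynomial-time algorithm with constant advantage on arbitrary point sets.

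More generally, if the promised polynomial has degree $k\le d$, the boundary is $\frac dk a+2b=1$. In particular, reconstructing a degree $d$ polynomial is hard when only $m^{\alpha}$ labels are corrupted, for any $\alpha>0$. The reductions start from the recent theorem of Hair and Sahai on the minimum distance of codes.

## 1 Introduction

An instance of polynomial reconstruction is a list of points with a value attached to each, and the task is to explain many of the values by one polynomial of low degree. Without noise this is linear algebra. With a constant rate of adversarial noise it is NP-hard. This remains true when the data come from a linear polynomial and the algorithm may answer with any constant degree $d$ [GKS10].

This paper locates the transition between these two situations. Noise rate $m^{-1/d}$ is the threshold at which degree $d$ hypotheses become useful for fitting linear data. Above the threshold, we find the exact exponent of the smallest advantage for which the problem is NP-hard, assuming that the polynomial hierarchy does not collapse.

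### 1.1 Background on the Reconstruction Problem

**Coding Theory:** Reconstruction is the decoding problem for a punctured Reed-Muller code whose evaluation points are part of the input. The Berlekamp-Welch algorithm [WB86] linearizes decoding by introducing an error-locating polynomial. Pellikaan [Pel92] extended the method to other codes, and Saptharishi, Shpilka and Volk [SSV15] used it to decode Reed-Muller codes from random errors. These results need a distance bound or an independence condition on the errors. An arbitrary point set supplies neither.

**Computational Learning:** With a linear promise, reconstruction is the agnostic learning of parities by polynomial hypotheses. Time $2^{O(n/\log n)}$ suffices in $n$ variables for random noise [BKW03], and for adversarial noise if general hypotheses are allowed [KMV08]. The hardness of the problem for low-degree hypotheses was raised as a question in [FGKP06].

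**Hardness Results:** Håstad [Hås01] settled the case $d=1$ for constant $\varepsilon$ and $\delta$. Gopalan, Khot and Saket [GKS10] proved hardness of $1-\varepsilon$ versus $1-2^{-d}+\delta$ over $\mathbb{F}[2]$ for every constant $d$, with an analogue over each finite field. Khot then obtained $1-\varepsilon$ versus $\frac12+\delta$, again for constant $\varepsilon,\delta$. His proof appears in [BGGS15, Theorem B.4], and this is the strongest earlier statement we know of for $d\ge2$. It applies Viola's generator [Vio09] to a hard instance of the minimum distance problem.

Polynomial gaps for coding problems became available in 2026, first for the nearest codeword problem [Ope26]. Hair and Sahai [HS26] then proved that the minimum distance of a code of length $n$ is NP-hard to approximate within $n^{1-\beta}$, for every $\beta>0$.

### 1.2 Our Results

Fix a finite field $\mathbb{F}=\mathbb{F}[q]$, integers $1\le k\le d$ and rationals $a,b>0$. An instance is a list $\{(\mathbf{x}^i,y_i)\}_{i=1}^m$ in $\mathbb{F}^n\times\mathbb{F}$ in which repeated points carry the same label. Let $\mathrm{agr}(P)$ be the fraction of indices with $P(\mathbf{x}^i)=y_i$. We define $\mathrm{PolyRec}(k,d;a,b)$ as the problem of distinguishing two cases, for $m$ large enough that they are disjoint:

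1. YES INSTANCE: Some polynomial $Q$ of degree at most $k$ has $\mathrm{agr}(Q)\ge1-m^{-a}$.
2. NO INSTANCE: All polynomials $P$ of degree at most $d$ have $\mathrm{agr}(P)\le\frac1q+m^{-b}$.

The main theorem of [GKS10] concerns $k=1$.

**Theorem 1** *If $\frac dk a+2b<1$, then $\mathrm{PolyRec}(k,d;a,b)$ is NP-hard under bounded-error randomized polynomial-time many-one reductions.*

**Theorem 2** *If $\frac dk a+2b>1$, then $\mathrm{PolyRec}(k,d;a,b)$ is in $\mathrm{AM}\cap\mathrm{coAM}$. Hence it is not NP-hard under such reductions unless the polynomial hierarchy collapses.*

Theorem 1 allows every noise exponent $a<k/d$. Beyond that exponent the search problem itself is easy.

**Theorem 3** *There are a constant $c=c(k,d)>0$ and a randomized polynomial-time algorithm with the following guarantee. If some polynomial of degree at most $k$ has agreement at least $1-c\,m^{-k/d}$, then with probability at least $0.99$ the algorithm finds a polynomial of degree at most $d$ with agreement at least $\frac1q+\frac1{32qd}$.*

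For a linear promise, the optimal noise exponent can be reached without randomness. The next theorem therefore strengthens Theorems 1 and 2 of [GKS10], and Khot's theorem, under their own notion of reduction.

**Theorem 4** *For every $a<1/d$ there is a $b>0$ such that $\mathrm{PolyRec}(1,d;a,b)$ is NP-hard under deterministic polynomial-time many-one reductions.*

For $k=1$, the promised polynomial in our reductions has no constant term, as in [GKS10]. When examples are sampled on demand, the degree of the hypothesis may also grow.

**Theorem 5** *Let $a,\alpha>0$ with $a+\alpha<1$. Given an efficient sampler for a distribution on $\mathbb{F}^n\times\mathbb{F}$, it is NP-hard to distinguish the following cases:*

1. YES INSTANCE: *Some linear form has error at most $n^{-a}$.*
2. NO INSTANCE: *All polynomials of degree at most $(1-a-\alpha)\log_2n$ have agreement at most $\frac1q+\exp(-n^{\Omega(1)})$.*

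Theorems 1, 4 and 5 use the preprint [HS26] as a black box. For $k=1$ their proofs follow Khot's reduction, with its size controlled so that no exponent is lost. The main new ingredients are the encoding that handles $k\ge2$, and the proofs of Theorems 2 and 3, which show that the exponents are exact. Those two theorems do not depend on [HS26].

### 1.3 Remaining Questions

We do not classify the line $\frac dk a+2b=1$ itself. We also do not know whether all of Theorem 1 holds under deterministic reductions, or whether Theorem 5 extends to super-logarithmic degree.

## 2 Overview of the Proofs

**Noise from Minimum Distance:** A hard instance of minimum distance gives $M$ vectors in dimension at most $M$, together with a vector $\mathbf g$. Let $\eta$ be a random combination of a few of the $M$ vectors. In the YES case, some linear form $\ell$ with $\ell(\mathbf g)=1$ vanishes on $\eta$, except with probability about $1/M$. In the NO case, $\eta$ looks uniform to polynomials of degree $d$. So the point $y\mathbf g+\eta$ reveals the label $y$ in the first case and hides it in the second. About $M^d/\delta^2$ samples preserve the agreement of every degree $d$ polynomial to within $\delta$. This gives the condition $da+2b<1$.

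**Encoding the Label:** With a promise of degree $k$, we need error about $M^{-k}$ in essentially the same dimension. We write the label as a product of $k$ matrices and add noise to each factor. The noise directions are chosen so that the product changes only if all $k$ factors are corrupted. Such noise need not hide the label statistically. We show that it does hide the label from polynomials of degree $d$.

**Reconstruction via Error Locators:** We solve the Berlekamp-Welch equations $N=yE$ on a random sample, with $\deg E\le j$ and $\deg N\le j+k$. A random solution gives a hypothesis with constant advantage, unless passing from degree $j$ to degree $j+k$ multiplies the number of points that can be interpolated by about $1/\varepsilon$. That number never exceeds $m$. Hence some degree succeeds when $\varepsilon^{-d/k}$ is much larger than $m$.

**An Interactive Proof:** When the algorithm fails, there are many locators of degree $d-k$ with large support. We use them to form label-weighted sums over a sample of size slightly above $\delta^2m$. In the YES case, these sums are nearly determined by the degree $d$ moments of the sample. In the NO case, they are almost independent of the moments. This reduces the problem to Statistical Difference.

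## 3 Encoding the Label

Let $\psi$ be a non-trivial additive character of $\mathbb{F}$. For any distribution on pairs $(\mathbf x,y)$,

$$\Pr[P(\mathbf x)=y]=\frac1q+\frac1q\sum_{c\ne0}\mathbb{E}\,\psi\big(c(P(\mathbf x)-y)\big).\tag{1}$$

**Definition 1** *A distribution $\mathcal N$ on $\mathbb{F}^n$ is $(d,\zeta)$-masking if the following holds for every $B\ge1$ and every polynomial $P$ of degree at most $d$ on $(\mathbb{F}^n)^B$. The expectation of $\psi(P)$ on $B$ independent samples from $\mathcal N$ is within $\zeta$ of its expectation on a uniform input.*

In this section we fix a distribution $\mathcal N$ on $\mathbb{F}^n$ and a vector $\mathbf g\in\mathbb{F}^n$. For $k=1$ we use essentially Khot's encoding. A similar use of minimum distance appears in witness encryption [BIOW20].

> **Algorithm 1** LINEAR ENCODING:
> Pick $y\in\mathbb{F}$ uniformly and $\eta$ from $\mathcal N$. Output the point $y\mathbf g+\eta$ with label $y$.

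For $k\ge2$ our construction is in the spirit of randomized encodings of branching programs [Kil88, IK00]. Let $D=d+1$, and let $\mathbf e_0,\dots,\mathbf e_D$ be the unit column vectors of $\mathbb{F}^{D+1}$. Let $J$ be the matrix with columns $\mathbf e_1,\dots,\mathbf e_D$. For a seed $\mathbf u\in\mathbb{F}^D$, put

$$\pi=u_1u_2\cdots u_D,\qquad \mathbf s=(1,\ u_1,\ u_1u_2,\ \dots,\ \pi)^{\mathsf T}.$$

Let $L$ be the $D\times(D+1)$ matrix given by $(L\mathbf z)_i=z_i-u_iz_{i-1}$. The matrix $G=LJ$ is triangular with unit diagonal, so it is invertible. Moreover,

$$L\mathbf s=0,\qquad \mathbf e_0^{\mathsf T}\mathbf s=1,\qquad \mathbf e_0^{\mathsf T}J=0.\tag{2}$$

We work with matrices whose entries are vectors in $\mathbb{F}^n$. For a scalar matrix $A$, we write $A\otimes\mathbf g$ for the matrix with entries $A_{ij}\mathbf g$.

> **Algorithm 2** PRODUCT ENCODING, with parameter $R$:
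> 1. Pick a uniform seed $\mathbf u\in\mathbb{F}^D$.
> 2. Pick matrices $H_1,\dots,H_k$ with independent entries from $\mathcal N$. Here $H_1$ is $1\times D$, $H_k$ is $D\times1$, and the others are $D\times D$.
> 3. Set
> $$X_1=\pi\mathbf e_0^{\mathsf T}\otimes\mathbf g+H_1L,\qquad X_k=\mathbf s\otimes\mathbf g+JH_k,$$
> $$X_j=\mathbf s\mathbf e_0^{\mathsf T}\otimes\mathbf g+JH_jL\qquad(1<j<k).$$
> 4. Run Steps 1–3 independently $R$ times. The point consists of all the matrices $X_j$ from all runs. The label is the sum of the $R$ values of $\pi$.

The point has at most $RkD'n$ coordinates, where $D'=(D+1)^2$.

**Theorem 6** *Suppose a linear form $\ell$ satisfies $\ell(\mathbf g)=1$ and $\Pr_{\eta\sim\mathcal N}[\ell(\eta)\ne0]\le\varepsilon$. Then $\ell$ has error at most $\varepsilon$ on Algorithm 1. Some polynomial of degree at most $k$ has error at most $R(D^2\varepsilon)^k$ on Algorithm 2.*

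**Proof:** The first claim is immediate. For the second, apply $\ell$ entrywise to the matrices of one run and multiply them. By (2), all mixed terms vanish, leaving

$$\ell(X_1)\,\ell(X_2)\cdots\ell(X_k)=\pi+\ell(H_1)\,G\,\ell(H_2)\,G\cdots G\,\ell(H_k).$$

The left side is a fixed polynomial of degree $k$ in the coordinates of the point. It equals $\pi$ unless all $k$ of the independent matrices $\ell(H_j)$ are non-zero. That event has probability at most $(D^2\varepsilon)^k$. Summing the left side over the $R$ runs gives the required polynomial. ∎

For soundness we use the bound of Babai, Nisan and Szegedy for the generalized inner product [BNS92], in the following form.

**Lemma 7** *Let $y=\sum_{t=1}^R\prod_{i=1}^Du_{t,i}$, where the $u_{t,i}$ are independent and uniform. For every $c\ne0$ and every polynomial $P'$ of degree at most $d$ in these variables,*
$$|\mathbb{E}\,\psi(P'-cy)|\le\exp(-R/2^{2d+1}).$$

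**Proof:** Split the variables into $D$ groups according to $i$, and apply Cauchy-Schwarz once for each group. This bounds the $2^D$-th power of the left side by the expectation of $\psi$ at an alternating sum. The sum is that of $P'-cy$ over the $2^D$ ways of choosing each group from one of two independent copies $u,u'$.

Every monomial of $P'$ misses a group, so $P'$ cancels. What remains is $\pm c\sum_t\prod_i(u_{t,i}-u'_{t,i})$. The expectation is therefore $(1-(1-1/q)^d)^R\le\exp(-R/2^d)$. ∎

**Theorem 8** *Let $\mathcal N$ be $(d,\zeta)$-masking. Every polynomial $P$ of degree at most $d$ has agreement at most $\frac1q+\zeta$ on Algorithm 1, and at most $\frac1q+\zeta+\exp(-R/2^{2d+1})$ on Algorithm 2.*

**Proof:** We bound each expectation in (1). Fix $y$ in Algorithm 1, or the seeds in Algorithm 2. The point is then an affine function of the samples from $\mathcal N$. So replacing these samples by uniform vectors changes the expectation by at most $\zeta$. In Algorithm 1 the point is now independent of $y$, and the expectation is zero.

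For Algorithm 2 we use three facts.

- The vector $\mathbf s-\mathbf e_0$ is in the column space of $J$.
- The row $\pi\mathbf e_0^{\mathsf T}-\mathbf e_D^{\mathsf T}$ is in the row space of $L$. Indeed, it annihilates $\mathbf s$, which spans the kernel of $L$.
- We have $\mathbf s\mathbf e_0^{\mathsf T}-I=-JG^{-1}L$. By (2), the two sides agree on $\mathbf s$ and on the columns of $J$, and these vectors form a basis.

A uniform $H_j$ stays uniform after a shift that depends on $\mathbf u$. Hence the joint distribution of the seed and the point is unchanged if Step 3 is replaced by

$$X_1=\mathbf e_D^{\mathsf T}\otimes\mathbf g+H_1L,\qquad X_j=I\otimes\mathbf g+JH_jL,\qquad X_k=\mathbf e_0\otimes\mathbf g+JH_k.$$

Here the seed enters only through $L$, whose entries are affine in $\mathbf u$. Once all the $H_j$ are fixed, $P$ is thus a polynomial of degree at most $d$ in the seeds. Lemma 7 completes the proof. ∎

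## 4 The Reduction from Minimum Distance

We start from the following result.

**Theorem 9** ([HS26, Theorem 1.6]) *Fix a field and $0<\beta<1$. Given a linear code of length $n_0$ and a positive integer $w$, it is NP-hard under deterministic many-one reductions to distinguish minimum distance at most $w$ from minimum distance greater than $n_0^{1-\beta}w$.*

We need a version in which the light codeword is non-zero in a known direction. It is derived in Appendix A.

**Lemma 10** *For every $0<\gamma<1$, a deterministic polynomial-time reduction maps a formula to vectors $\mathbf v_1,\dots,\mathbf v_M,\mathbf g\in\mathbb{F}^n$, with $n\le M$ and $M$ above any prescribed constant, such that:*

1. YES INSTANCE: *If the formula is satisfiable, some linear form $\ell$ with $\ell(\mathbf g)=1$ is non-zero on at most $M^\gamma$ of the $\mathbf v_i$.*
2. NO INSTANCE: *Otherwise, every non-zero linear form is non-zero on at least $M^{1-\gamma}$ of the $\mathbf v_i$.*

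A random vector $\eta$ is *$\beta$-biased* if $|\mathbb{E}\,\psi(\ell(\eta))|\le\beta$ for all non-zero linear forms $\ell$. The next fact is Viola's theorem [Vio09]. Appendix D recalls its short proof.

**Fact 11** *Let $W$ be a sum of $d$ independent $\beta$-biased vectors, and let $U$ be uniform. Every polynomial $P$ of degree at most $d$ satisfies $|\mathbb{E}\,\psi(P(W))-\mathbb{E}\,\psi(P(U))|\le9\beta^{1/2^{d-1}}$.*

Let $\mathcal N_K$ be the distribution of $\sum_{l=1}^Kc_l\mathbf v_{i_l}$, with all $c_l\in\mathbb{F}$ and $i_l\in[M]$ independent and uniform.

**Lemma 12** *In the YES case of Lemma 10, $\Pr_{\eta\sim\mathcal N_{dK}}[\ell(\eta)\ne0]\le dKM^{\gamma-1}$. In the NO case, $\mathcal N_{dK}$ is $(d,\zeta)$-masking for $\zeta=9\exp(-KM^{-\gamma}/2^{d-1})$.*

**Proof:** The first claim is a union bound. In the NO case, the bias of a non-zero form $\ell$ under $\mathcal N_K$ is $\Pr_i[\ell(\mathbf v_i)=0]^K\le\exp(-KM^{-\gamma})$. A tuple of independent samples from $\mathcal N_K$ obeys the same bias bound. A tuple of independent samples from $\mathcal N_{dK}$ is a sum of $d$ independent such tuples, so Fact 11 applies. ∎

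**Proof of Theorem 1:** The hypothesis implies $b<\frac12$ and $\frac d{1-2b}<\frac ka$. Choose rationals $\theta,\gamma>0$ with

$$\theta(1-2b)>d,\qquad \theta a<k(1-3\gamma).$$

Apply Lemma 10, and set $K=\lceil M^{2\gamma}\rceil$, $R=\lceil\log^2M\rceil$ and $m=\lceil M^\theta\rceil$. Draw $m$ independent labelled points with noise $\mathcal N_{dK}$, using Algorithm 1 if $k=1$ and Algorithm 2 otherwise.

Append $\lceil3\log_2m\rceil$ fresh uniform coordinates to each point. The points are then distinct except with probability $1/m$. If they are not, output any legal instance. The number of variables is $n'=O(M\log^2M)$, and the running time is polynomial.

Suppose the formula is satisfiable. By Theorem 6 and Lemma 12, a fixed polynomial of degree at most $k$ errs on each sample with probability

$$O\big(M^{-k(1-3\gamma)}\log^2M\big)=o(m^{-a}).$$

By Markov's inequality, the list is a YES instance with probability $1-o(1)$.

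Suppose the formula is unsatisfiable. Apply Theorem 8 and Lemma 12 for each value of the appended coordinates. Every fixed polynomial of degree at most $d$ is correct on a sample with probability at most $\frac1q+M^{-\omega(1)}\le\frac1q+\frac12m^{-b}$. There are at most $q^{(n'+1)^d}$ such polynomials. By Hoeffding's inequality, the list fails to be a NO instance with probability at most

$$q^{(n'+1)^d}\exp(-m^{1-2b}/2)+1/m.$$

This is $o(1)$ because $\theta(1-2b)>d$. ∎

## 5 Reconstruction via Error Locators

Fix an instance, and let $\mathcal P_j$ be the space of polynomials of degree at most $j$. For a set or list $T$ of indices, let $\mathrm{rk}_j(T)$ be the dimension of the restriction of $\mathcal P_j$ to the points indexed by $T$. The *closure* $\mathrm{cl}_j(T)$ consists of the indices $i$ such that every member of $\mathcal P_j$ vanishing on $T$ also vanishes at $\mathbf x^i$. Thus $T$ and its closure have the same rank. Adding an index outside the closure raises the rank by one.

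Let $T_t$ be a list of $t$ independent uniform indices, and define

$$\rho_j(t)=\mathbb{E}[\mathrm{rk}_j(T_t)]/t.$$

Then $\rho_0(1)=1$ and $\rho_j(t)\le m/t$. Below, $i$ is a fresh uniform index. Exposing the list one index at a time gives

$$\rho_j(t)=\Pr[i\notin\mathrm{cl}_j(T_\tau)]\quad\text{for $\tau$ uniform in }\{0,\dots,t-1\}.\tag{3}$$

For any $S\subseteq[m]$, the rank of $T_t$ is at most $\mathrm{rk}_j(S)$ plus the number of its entries outside $S$. Hence

$$\rho_j(t)\le\Pr[i\notin S]+\mathrm{rk}_j(S)/t.\tag{4}$$

### 5.1 Raising the Degree

> **Algorithm 3** RANDOM LOCATOR, with parameters $j$ and $t$:
> 1. Pick $\tau\in\{0,\dots,t-1\}$ uniformly and draw $T=T_\tau$.
> 2. Pick $(E,N)$ uniformly from the linear space
> $$W_T=\{(E,N)\in\mathcal P_j\times\mathcal P_{j+k}:\ N(\mathbf x^l)=y_lE(\mathbf x^l)\text{ for all }l\in T\}.$$
> 3. Pick $c\in\mathbb{F}$ uniformly and output $P=N+c(E-1)$.

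**Lemma 13** *Suppose some $Q\in\mathcal P_k$ has agreement at least $1-\varepsilon$. For all integers $1\le s\le t$, the output of Algorithm 3 satisfies*

$$\mathbb{E}[\mathrm{agr}(P)]\ge\frac1q+\frac{q-1}{q^2}\Big(\rho_j(s)-\rho_{j+k}(t)-\frac{4\varepsilon t}s\Big).$$

**Proof:** Let $B$ be the sublist of $T$ on which $Q$ errs. Let $V_T\subseteq\mathcal P_j$ be the projection of $W_T$ to its first component. If $E$ vanishes on $B$, then $(E,EQ)\in W_T$. So $V_T$ contains every such $E$, and its codimension is at most $|B|$.

Call $i$ a *conflict* if $V_{T\cup\{i\}}\ne V_T$. Along a list of $t$ random indices, each conflict raises the codimension. The final codimension has expectation at most $\varepsilon t$. Averaging over $\tau$ gives $\Pr[i\text{ is a conflict}]\le\varepsilon$.

Now fix $T$ and an index $i$ that is not a conflict. There are two cases.

Suppose $i\notin\mathrm{cl}_{j+k}(T)$. Then $W_T$ contains a pair $(0,N_0)$ with $N_0(\mathbf x^i)\ne0$. So $P(\mathbf x^i)$ is uniform, and it is correct with probability $1/q$.

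Suppose $i\in\mathrm{cl}_{j+k}(T)$. For any $(E,N)\in W_T$ there is an $N'$ with $(E,N')\in W_{T\cup\{i\}}$. The difference $N-N'$ vanishes on $T$, and hence at $\mathbf x^i$. Therefore $N(\mathbf x^i)=y_iE(\mathbf x^i)$. It follows that $P(\mathbf x^i)$ equals $y_i$ when $E(\mathbf x^i)=1$, and is uniform otherwise. So it is correct with probability

$$\frac1q+\Big(1-\frac1q\Big)\Pr[E(\mathbf x^i)=1].$$

If also $i\notin\mathrm{cl}_j(B)$, then some member of $V_T$ is non-zero at $\mathbf x^i$. In that case $E(\mathbf x^i)$ is uniform, and the probability above is $\frac1q+\frac{q-1}{q^2}$. Call such an index *good*.

Inequality (4), with $S=\mathrm{cl}_j(B)$ and sample size $s$, gives $\Pr[i\notin\mathrm{cl}_j(B)]\ge\rho_j(s)-\varepsilon t/s$. Together with (3), this yields

$$\Pr[i\text{ is good}]\ge\rho_j(s)-\varepsilon t/s-\rho_{j+k}(t)-\varepsilon.$$

Conflicts cost at most $\varepsilon/q\le2\varepsilon\frac{q-1}{q^2}$ relative to the baseline $1/q$. The lemma follows since $t\ge s$. ∎

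### 5.2 Lowering the Degree

Lemma 13 moves in steps of $k$. To reach degrees that are not multiples of $k$, we also need a downward step. It rests on a weak form of Macaulay's bound on the growth of Hilbert functions.

**Lemma 14** *For $1\le v<k$ and positive integers $s,t$, we have $\rho_v(s)\ge\rho_k(t)-(v!\,s)^{k/v}/t$.*

**Proof:** We first show that every $S\subseteq[m]$ satisfies $\mathrm{rk}_k(S)\le(v!\,\mathrm{rk}_v(S))^{k/v}$.

Evaluate monomials in $X_0,\dots,X_n$ at the points $(1,\mathbf x^i)$ for $i\in S$. Call a monomial *standard* if its evaluation vector is not spanned by those of lexicographically smaller monomials of the same degree. There are $\mathrm{rk}_j(S)$ standard monomials of degree $j$. A multiple of a non-standard monomial is non-standard.

Let $\Omega_j\subseteq\{0,\dots,n\}^j$ consist of the ordered tuples that index a standard monomial. The projection of $\Omega_k$ to any $v$ positions lies in $\Omega_v$. Shearer's inequality [CGFS86] therefore gives

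$$\mathrm{rk}_k(S)\le|\Omega_k|\le|\Omega_v|^{k/v}\le(v!\,\mathrm{rk}_v(S))^{k/v}.$$

Now take $S=\mathrm{cl}_v(T_\tau)$ with $\tau$ uniform in $\{0,\dots,s-1\}$, so that $\mathrm{rk}_v(S)\le s$. Apply (4) in degree $k$ and average over $S$. By (3), the average of $\Pr[i\notin S]$ is $\rho_v(s)$. ∎

### 5.3 Combining the Steps

Put $C=4(k!)^k$.

**Lemma 15** *Let $0\le h\le d$ and $Z\ge1$ be integers, and let $\varepsilon\le1/(32CdZ^k)$. Suppose that some $Q\in\mathcal P_k$ has agreement at least $1-\varepsilon$, and that $\rho_h(Z^h)<\frac12$. Then in time polynomial in $m,n,Z$ we can find, with probability at least $0.99$, a member of $\mathcal P_d$ with agreement at least $\frac1q+\frac1{32qd}$.*

**Proof:** We form a chain of pairs (degree, sample size). Let $v=h\bmod k$. If $v=0$, the chain is

$$(0,1)\to(k,Z^k)\to(2k,Z^{2k})\to\cdots\to(h,Z^h).$$

Otherwise it is

$$(0,1)\to(k,CZ^k)\to(v,Z^v)\to(v+k,Z^{v+k})\to\cdots\to(h,Z^h).$$

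Along the chain, $\rho$ falls from $1$ to below $\frac12$. By Lemma 14, it falls by at most $\frac14$ in the downward step. There are at most $d$ upward steps. So one of them, say $(j,s)\to(j+k,t)$, has $\rho_j(s)-\rho_{j+k}(t)\ge\frac1{4d}$.

In this step $j+k\le d$, and $4\varepsilon t/s\le4\varepsilon CZ^k\le\frac1{8d}$. By Lemma 13, Algorithm 3 has expected agreement at least $\frac1q+\frac1{16qd}$. Since agreement is at most $1$, a run achieves $\frac1q+\frac1{32qd}$ with probability at least $\frac1{32qd}$. Run it $O(qd)$ times for each upward step, and return the best output. ∎

**Proof of Theorem 3:** Take $h=d$ and $Z=\lceil(3m)^{1/d}\rceil\le4m^{1/d}$. Then $\rho_d(Z^d)\le m/Z^d\le\frac13$. Lemma 15 applies with $c=1/(32Cd\,4^k)$. ∎

## 6 An Interactive Proof Beyond the Boundary

In the Statistical Difference problem we are given two sampling circuits. We must decide whether their output distributions have statistical distance at least $\frac13$ or at most $\frac1{10}$. Since $(\frac13)^2>\frac1{10}$, this problem has a statistical zero-knowledge proof [SV03]. It is therefore in $\mathrm{AM}\cap\mathrm{coAM}$ [For89, AH91].

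We prove Theorem 2 by a randomized reduction to this problem. Limiting hardness of approximation by such protocols goes back to Goldreich and Goldwasser [GG00]. The Fourier estimate in Lemma 18 is related to code smoothing [BLVW19].

Assume $\frac dka+2b>1$, and write $\varepsilon=m^{-a}$ and $\delta=m^{-b}$. We may take $m$ large, since for bounded $m$ one can enumerate the evaluation vectors of all polynomials. Choose a rational $\theta$ with

$$\max(0,1-2b)<\theta<\min(1,da/k),$$

and set $K=\lceil m^\theta\rceil$. Thus $\delta^2m=o(K)$ and $K\le m$. Let

$$Z=\lfloor(32Cd\varepsilon)^{-1/k}\rfloor,\qquad s=Z^{d-k}=\Theta(m^{a(d-k)/k}).$$

If $d=k$, set $r=1$. If $d>k$, set $r=\lceil m^\nu\rceil$ for a rational $\nu$ with

$$\max(0,\theta-a)<\nu<\min\big(\theta,\ a(d-k)/k\big).$$

Such a $\nu$ exists because $\theta<da/k$.

> **Algorithm 4** REDUCTION TO STATISTICAL DIFFERENCE:
> 1. If $d=k$, set $E_1=1$ and go to Step 4.
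> 2. Estimate $\rho_{d-k}(s)$ to within $\frac1{16}$ by sampling, with failure probability at most $0.01$. If the estimate is at most $\frac38$, run the algorithm of Lemma 15 with $h=d-k$ and stop. In that case answer YES exactly when its output has agreement above $\frac1q+\delta$.
> 3. Pick $E_1,\dots,E_r\in\mathcal P_{d-k}$ independently and uniformly.
> 4. For independent uniform indices $i_1,\dots,i_K$, define a linear functional $\sigma$ on $\mathcal P_d$ and a vector $Y\in\mathbb{F}^r$ by
> $$\sigma(N)=\sum_{l=1}^KN(\mathbf x^{i_l}),\qquad Y_j=\sum_{l=1}^Ky_{i_l}E_j(\mathbf x^{i_l}).$$
> Output samplers for $(\sigma,Y)$ and $(\sigma,U)$, where $U\in\mathbb{F}^r$ is independent and uniform.

The functional $\sigma$ is represented by its values on monomials. Implementing the samplers with fair coins introduces a negligible error, which the bounds below absorb.

**Lemma 16** *On a YES instance, the two distributions have distance at least $0.4$, for every choice of the $E_j$.*

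**Proof:** Let $Q$ be the promised polynomial. Since $QE_j\in\mathcal P_d$,

$$Y_j=\sigma(QE_j)+\sum_{l=1}^K\big(y_{i_l}-Q(\mathbf x^{i_l})\big)E_j(\mathbf x^{i_l}).$$

With probability at least $0.9$, at most $w=\lfloor10\varepsilon K\rfloor$ sampled indices are errors of $Q$. Then $Y$ lies in a set that is determined by $\sigma$ and has size at most $(m+1)^w$.

If $d=k$, then $\theta<a$ and $w=0$. If $d>k$, then $w\log(m+1)=o(r)$. In both cases $U$ lies in this set with probability at most $\frac12$. ∎

Let $\mu=\frac1{128}$. Call a polynomial *wide* if it is non-zero at $\mathbf x^i$ for at least $\mu m$ indices $i$.

**Lemma 17** *Suppose $d>k$ and $\rho_{d-k}(s)\ge\frac14$. With probability $1-o(1)$, every non-trivial linear combination of $E_1,\dots,E_r$ is wide.*

**Proof:** The variable $X=\mathrm{rk}_{d-k}(T_s)$ has mean at least $s/4$. Changing one index changes it by at most one. So the bounded differences inequality gives $\Pr[X\le s/8]\le e^{-s/32}$. For uniform $E\in\mathcal P_{d-k}$, it follows that

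$$\Pr[E\text{ is not wide}]\,(1-\mu)^s\le\Pr[E\text{ vanishes on }T_s]=\mathbb{E}\,q^{-X}\le2e^{-s/32}.$$

Since $(1-\mu)^s\ge e^{-s/64}$, we get $\Pr[E\text{ is not wide}]\le2e^{-s/64}$. Each of the fewer than $q^r$ combinations is uniform, and $r=o(s)$. A union bound finishes the proof. ∎

**Lemma 18** *On a NO instance, let $E\in\mathcal P_{d-k}$ be wide, and put $Y_E=\sum_ly_{i_l}E(\mathbf x^{i_l})$. Then*

$$\mathbb{E}_\sigma\big|\mathbb{E}[\psi(Y_E)\mid\sigma]\big|\le2e^{-\mu K/8}.$$

**Proof:** For $P\in\mathcal P_d$ and $t\in\mathbb{F}$, the numbers $\frac1q+\delta-\mathrm{agr}(P+t)$ are non-negative and sum to $q\delta$. For $z\ne0$ we have $\sum_t\psi(zt)=0$. Hence

$$\big|\mathbb{E}_i\,\psi\big(z(y_i-P(\mathbf x^i))\big)\big|\le q\delta.\tag{5}$$

Let $S=\{i:E(\mathbf x^i)\ne0\}$. Expanding the indicator of $E(\mathbf x^i)=z$ in characters gives, for every $N\in\mathcal P_d$,

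$$\frac1m\sum_{i\in S}\psi\big(y_iE(\mathbf x^i)+N(\mathbf x^i)\big)=\frac1q\sum_{z\ne0}\sum_{c\in\mathbb{F}}\mathbb{E}_i\,\psi\big(zy_i+N(\mathbf x^i)+c(E(\mathbf x^i)-z)\big).$$

Each expectation on the right has the form (5). Since $|S|\ge\mu m$,

$$\big|\mathbb{E}_{i\in S}\,\psi\big(y_iE(\mathbf x^i)+N(\mathbf x^i)\big)\big|\le\lambda,\qquad\text{where }\lambda=q^2\delta/\mu.\tag{6}$$

Reveal which sampled indices lie outside $S$, together with their values. By convexity, this extra conditioning can only increase the quantity we are bounding. The remaining $K'$ indices are independent and uniform in $S$, and only they contribute to $Y_E$. Let $\sigma'$ be their contribution to $\sigma$. For each functional $\phi$ on $\mathcal P_d$, set

$$f(\phi)=\mathbb{E}\big[\psi(Y_E)\,\mathbf 1_{\sigma'=\phi}\big].$$

Under the conditioning, the quantity to be bounded is $\sum_\phi|f(\phi)|$.

The Fourier coefficient $\sum_\phi f(\phi)\psi(\phi(N))$ is the $K'$-th power of the expectation in (6). Parseval's identity therefore gives $\sum_\phi|f(\phi)|^2\le\lambda^{2K'}$.

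By the Chernoff bound, $K'\ge\mu K/2$ except with probability $e^{-\mu K/8}$. Assume this holds. The functional $\sigma'$ depends only on a multiset of $K'\le m$ indices. So the support of $f$ has size at most $\binom{m+K'-1}{K'}\le(2em/K')^{K'}$. By Cauchy-Schwarz and $\lambda^2m=o(K)$,

$$\sum_\phi|f(\phi)|\le(2e\lambda^2m/K')^{K'/2}\le2^{-K'}\le e^{-\mu K/8}.$$

Adding the probability of the exceptional event proves the lemma. ∎

**Proof of Theorem 2:** Assume the estimate in Step 2 is accurate. If the algorithm stops there, then $\rho_{d-k}(s)<\frac12$. It never accepts a NO instance. By Lemma 15, it accepts a YES instance with probability at least $0.99$.

Otherwise $d=k$ or $\rho_{d-k}(s)\ge\frac14$. On a YES instance, Lemma 16 gives distance at least $0.4$. Consider a NO instance. With probability $1-o(1)$, all non-trivial combinations of the $E_j$ are wide, by Lemma 17 or because $E_1=1$. Fourier inversion on $\mathbb{F}^r$ and Lemma 18 then bound the distance by

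$$\frac12\sum_{\mathbf c\ne0}\mathbb{E}_\sigma\big|\mathbb{E}[\psi(\mathbf c\cdot Y)\mid\sigma]\big|\le q^re^{-\mu K/8}=o(1),$$

where we used $r=o(K)$.

Thus Algorithm 4 is a polynomial-time reduction with error at most $0.02+o(1)$. Both AM and coAM are closed under bounded-error randomized reductions, since the verifier can announce the coins of the reduction. This proves membership. If the problem were also NP-hard, we would have $\mathrm{NP}\subseteq\mathrm{coAM}$, which collapses the polynomial hierarchy [BHZ87]. ∎

## A Minimum Distance with a Distinguished Direction

**Proof of Lemma 10:** Apply Theorem 9 with $\beta=\gamma/2$. This gives a code $\mathcal C$ of length $n_0$ and a threshold $w$.

The answer is easy to compute if $\mathcal C=\{0\}$, if $w\ge n_0^\beta$, or if $n_0$ is below a fixed constant. In these cases take $n=1$, $\mathbf g=1$ and $M$ large. Set all $\mathbf v_i=0$ for YES, and all $\mathbf v_i=1$ for NO.

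Otherwise let $f=\lceil\log_qn_0\rceil$. Take a $w\times n_0$ Vandermonde matrix with distinct nodes in $\mathbb{F}[q^f]$. Expand its rows over $\mathbb{F}$ to get vectors $\mathbf h_1,\dots,\mathbf h_{wf}\in\mathbb{F}^{n_0}$. Any $w$ columns are independent. So every non-zero vector of weight at most $w$ has non-zero inner product with some $\mathbf h_j$.

Consider the direct sum of $wf$ copies of $\mathcal C$. It has length $M=n_0wf$ and some dimension $n\le M$. Let $\mathbf v_1,\dots,\mathbf v_M\in\mathbb{F}^n$ be the columns of a generator matrix. Linear forms $\ell$ on $\mathbb{F}^n$ correspond bijectively to codewords $(\mathbf c^1,\dots,\mathbf c^{wf})$. The map $\ell\mapsto\sum_j\mathbf h_j\cdot\mathbf c^j$ is linear, so it equals $\ell\mapsto\ell(\mathbf g)$ for an efficiently computable $\mathbf g$.

In the YES case, take a non-zero $\mathbf c\in\mathcal C$ of weight at most $w\le M^\gamma$. Scale it so that $\mathbf h_j\cdot\mathbf c=1$ for some $j$. Placing $\mathbf c$ in block $j$, with zeros elsewhere, gives the required $\ell$.

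In the NO case, every non-zero codeword has relative weight at least $n_0^{1-\beta}w/M=n_0^{-\beta}/f$. For large $n_0$ this is at least $M^{-\gamma}$. ∎

## B A Deterministic Reduction

We replace $\mathcal N_K$ by a distribution with a small sample space, using standard ideas from [NN93, AGHP92].

**Proof of Theorem 4:** Apply Lemma 10 with a small $\gamma$ and with $M$ large. By powering an explicit constant-degree expander (see [HLW06]), construct a $\Delta$-regular multigraph on $[M]$ with $\Delta=M^{O(\gamma)}$ whose non-trivial normalized eigenvalues are at most $M^{-\gamma}$ in absolute value. By the expander mixing lemma, if a set has density at least $M^{-\gamma}$, then all but an $M^{-\gamma}$ fraction of the vertices have a neighbor in it.

Let $\mathbb K$ be an extension of $\mathbb{F}$ with $\Delta M^\gamma\le|\mathbb K|\le q\Delta M^\gamma$. Pick a uniform vertex, with neighbors $i_0,\dots,i_{\Delta-1}$, and uniform $\omega,\xi\in\mathbb K$. Set

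$$\eta=\sum_{j=0}^{\Delta-1}\mathrm{Tr}_{\mathbb K/\mathbb{F}}(\omega\xi^j)\,\mathbf v_{i_j}.$$

The sample space has size $M|\mathbb K|^2=M^{1+O(\gamma)}$. In the YES case, $\Pr[\ell(\eta)\ne0]\le\Delta M^{\gamma-1}$.

In the NO case, let $\ell$ be any non-zero form. Except with probability $M^{-\gamma}$, the polynomial $\sum_j\ell(\mathbf v_{i_j})X^j$ is non-zero. It then vanishes at $\xi$ with probability at most $M^{-\gamma}$. When it does not vanish, $\ell(\eta)$ is uniform over the choice of $\omega$. Hence $\eta$ is $2M^{-\gamma}$-biased.

List the pairs $(y\mathbf g+\eta_1+\dots+\eta_d,\ y)$, over all $y\in\mathbb{F}$ and all $d$-tuples from the sample space. The list has length $m=M^{d(1+O(\gamma))}$. In the YES case, $\ell$ has error at most $\varepsilon=d\Delta M^{\gamma-1}=M^{-1+O(\gamma)}$. In the NO case, Fact 11 and (1) bound every degree $d$ agreement by $\frac1q+18M^{-\gamma/2^{d-1}}$.

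It remains to make the labels consistent, which we do as in [GKS10]. Give each point its most frequent label. If this changes more than $\varepsilon m$ entries, then no function had error at most $\varepsilon$, and we output a fixed NO instance. Such an instance exists for $b<\frac12$: take a random labelling of $\mathbb{F}^t$ for a large constant $t$. Otherwise every agreement changes by at most $\varepsilon$.

Since $da<1$, a sufficiently small $\gamma$ gives $2\varepsilon\le m^{-a}$. A sufficiently small $b>0$ then gives $18M^{-\gamma/2^{d-1}}+\varepsilon\le m^{-b}$. ∎

## C Extension to Logarithmic Degree

**Proof of Theorem 5:** Apply Lemma 10 with $\gamma=\alpha/4$. Set $d=\lfloor(1-a-\alpha)\log_2M\rfloor$ and $K=\lceil2^dM^{2\gamma}\rceil$. The sampler is Algorithm 1 with noise $\mathcal N_{dK}$, with each point padded by zeros to exactly $M$ coordinates. It runs in time polynomial in $M$.

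In the YES case, Lemma 12 bounds the error by $dKM^{\gamma-1}\le2dM^{-a-\gamma}\le M^{-a}$. In the NO case, Lemma 12 and Theorem 8 bound every agreement by $\frac1q+9\exp(-M^\gamma)$. Neither statement requires $d$ to be constant. ∎

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner whose hypotheses are efficiently evaluable polynomials of this degree achieves inverse-polynomial advantage at noise rate $n^{-a}$. Testing its hypothesis on fresh samples would distinguish the two cases.

## D Sums of Small-Bias Vectors

**Proof of Fact 11** (following [Vio09]): We may assume $\beta\le1$. We use induction on $d$, the case $d=1$ being the definition of bias. Write $W=W'+V$, where $V$ is the last summand, and put $\zeta=9\beta^{1/2^{d-2}}\ge\beta^2$. By induction, $W'$ fools degree $d-1$ with error $\zeta$. So does $W$, by conditioning on $V$.

Let $f=\psi\circ P$ and $p=\mathbb{E}f(U)$. For every $\mathbf z$, the polynomial $P(X)-P(X+\mathbf z)$ has degree at most $d-1$. Averaging over uniform $\mathbf z$ gives

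$$|p|\cdot|\mathbb{E}f(W)-p|\le\zeta.$$

Next, let $V'$ be an independent copy of $V$. Cauchy-Schwarz, the induction hypothesis and Parseval's identity give

$$|\mathbb{E}f(W)|^2\le\mathbb{E}\,f(W'+V)\overline{f(W'+V')}\le\zeta+\mathbb{E}_U|\mathbb{E}_Vf(U+V)|^2\le\zeta+|p|^2+\beta^2.$$

Use the first bound if $|p|\ge\sqrt\zeta$, and the second otherwise. In both cases $|\mathbb{E}f(W)-p|\le3\sqrt\zeta=9\beta^{1/2^{d-1}}$. ∎
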